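# How Little Hysteresis Does Bayesian Source Seeking Need? Sharp Thresholds for a Single Source

Claude

*Autonomous unpublished manuscript*

**Abstract**

The max probability algorithm of Mishra, Astudillo, Frazier, and Zhang reconsiders its destination only after that destination has lost a fixed fraction of its posterior probability. We let this fraction be a nonincreasing sequence $\delta_n$ and determine exactly which sequences guarantee almost sure convergence to a single source on every finite connected graph. For general identifiable observation models, the condition is $\sum_n\delta_n=\infty$. For Poisson observations with strictly positive rates, far less is needed: convergence holds for every prior if and only if, for every $\gamma>0$, we have $\delta_n\ge\exp(-n^\gamma)$ infinitely often. For each sequence violating this condition, we construct a correctly specified model with all rates in $[1/2,3]$ in which, with probability arbitrarily close to one, the agent never visits the source.

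**Keywords:** Source Seeking, Hysteresis, Posterior Oscillation, Poisson Observations

## 1. Introduction

A natural way to seek a source is to maintain a posterior distribution over its location and travel toward the most probable candidate. Measurements arrive during the trip, so the agent may be redirected before it gets there, and this could conceivably happen forever. The max probability algorithm (Mishra et al., 2023) prevents this through hysteresis. It keeps its destination until that destination's probability falls below $\alpha$ times its value when chosen. The algorithm converges almost surely for every fixed $\alpha\in(0,1)$.

Hysteresis makes the agent disregard evidence against its destination, so it is natural to ask how much of it is needed. In this work, we replace $\alpha$ by $1-\delta_n$ at time $n$ and find how quickly $\delta_n$ may vanish.

Existing results on martingales suggest an answer. Leike and Hutter (2014) showed that a nonnegative martingale can oscillate forever with prescribed decreasing amplitudes, up to scaling, exactly when those amplitudes are summable. Their martingales may depend arbitrarily on the history. In contrast, a posterior based on Poisson counts, the standard model for plume search (Vergassola et al., 2007), depends only on the number of visits and the total count at each location. Moreover, when the rates are positive, an oscillation must survive the ever-growing fluctuations of these totals. We show that these constraints change the threshold drastically, yet do not remove the need for hysteresis. Appendix A reviews further related work.

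Our contributions, all for a single source on a finite graph, are the following.

- We show that $\sum_n\delta_n=\infty$ is necessary and sufficient for convergence in all identifiable models. This adapts the criterion of Leike and Hutter and serves as a baseline.
- For Poisson models with positive rates, we show that $\delta_n\ge\exp(-n^{o(1)})$ suffices, whatever the prior.
- We prove a matching lower bound. If $\delta_n\le\exp(-n^\gamma)$ for some $\gamma>0$ and all large $n$, then some Poisson model with rates in $[1/2,3]$ traps the agent forever with high probability.

Section 2 formulates the problem, Section 3 describes the algorithm, and Section 4 states the results. Section 5 concludes. The proofs are in Appendices B–D.

## 2. Problem formulation

The search space $\mathbb X$ is the vertex set of a connected undirected graph with $d\ge2$ vertices and diameter $D$. In one step, the agent stays put or moves to a neighbor. A state $\theta$ is drawn from a known prior. At time $n\ge1$, the agent is at $x_n$ and observes $y_n\sim L(\,\cdot\,;R(x_n;\theta))$, independently of the past given $x_n$ and $\theta$.

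The target set is $X^*(\theta)=\{x:R(x;\theta)\in S^*\}$ for a known set $S^*$. We write $\mathbf P_n$ for probability conditional on the first $n$ measurements, and $q_n(x)=\mathbf P_n(x\in X^*(\theta))$.

An *instance* is such a model, together with a starting point $x_0$, that satisfies the following two assumptions.

**Assumption 1.** *Almost surely, $X^*(\theta)$ has exactly one element, called the source.*

**Assumption 2.** *There are estimators that, applied to i.i.d. samples from $L(\,\cdot\,;\lambda)$, converge almost surely to $\lambda$, for every $\lambda$.*

Assumption 2 is that of Mishra et al. (2023). Assumption 1 is stronger than their requirement that $X^*(\theta)$ be nonempty, and it holds in both of their experiments.

An instance is *Poisson* if $L(\,\cdot\,;\lambda)$ is the Poisson distribution with mean $\lambda\ge0$. Assumption 2 is then automatic. It is *positive Poisson* if, in addition, $R(x;\theta)>0$ for all $x$ almost surely. We impose no other condition on the prior.

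## 3. The max probability algorithm with vanishing hysteresis

A *schedule* is a sequence $1>\delta_1\ge\delta_2\ge\dots\ge0$. The algorithm maintains a destination $\hat x_n$. At a *reset*, it chooses $\hat x_n\in\operatorname{argmax}_xq_n(x)$. At other times, $\hat x_n=\hat x_{n-1}$. Time $0$ is a reset. If $k$ is the last reset before $n$, then $n$ is a reset exactly when
$$q_n(\hat x_k)<(1-\delta_n)\,q_k(\hat x_k).$$
The next location $x_{n+1}$ is one step along a shortest path from $x_n$ to $\hat x_n$, and equals $x_n$ if $x_n=\hat x_n$. Ties are broken by any fixed rule.

The constant schedule $\delta_n=1-\alpha$ gives the original algorithm. We call a schedule *consistent* on an instance if, almost surely, $x_n$ is the source for all large $n$.

## 4. Main results

### 4.1 General observation models

**Theorem 1.** *A schedule is consistent on every instance if and only if $\sum_n\delta_n=\infty$. If the sum is finite, consistency fails on a Poisson instance in which some rates are zero.*

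### 4.2 Poisson observations with positive rates

**Theorem 2.** *For each $d$, there is $\gamma(d)>0$ with the following property. If a schedule satisfies $\delta_n\ge\exp(-n^{\gamma(d)})$ for infinitely many $n$, then it is consistent on every positive Poisson instance with $d$ locations.*

**Theorem 3.** *Suppose a schedule satisfies $\delta_n\le\exp(-n^\gamma)$ for some $\gamma>0$ and all large $n$. For every $\varepsilon>0$, there is a Poisson instance with a discrete prior and all rates in $[1/2,3]$ on which, with probability at least $1-\varepsilon$, the agent never visits the source.*

Together, these theorems give an exact criterion.

**Corollary 1.** *A schedule is consistent on every positive Poisson instance if and only if, for every $\gamma>0$, the inequality $\delta_n\ge\exp(-n^\gamma)$ holds for infinitely many $n$.*

For example, $\delta_n=\exp(-\log^{100}(n+1))$ is consistent on all these instances, whereas $\delta_n=\exp(-n^{0.01})$ is not. Taking $\delta_n=0$ shows that the convergence theorem of Mishra et al. fails at $\alpha=1$, even with positive rates. The construction also traps the greedy agent that resets at every step.

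The idea behind Theorem 3 is that the prior can make the agent control the noise. Small perturbations of the prior make the posterior mode execute a program. In this program, visits to some locations cancel the effect on the posterior of fluctuations at others. These visits add noise of their own, which rarer visits cancel in turn, over about $1/\gamma$ levels. Theorem 2 shows that no fixed number of locations can achieve this for every $\gamma$.

## 5. Conclusion

We characterized the hysteresis schedules under which the max probability algorithm always finds a single source, both for general models and for positive Poisson models. The counterexamples use specially designed graphs and priors, so they do not show that hysteresis is needed for the advection-diffusion plume model in particular. The best value of $\gamma(d)$ and the case of several target locations remain open.

## Appendix A. Additional related work

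Hysteresis is a classical way to limit switching in adaptive control (Morse et al., 1992; Hespanha et al., 2000). These analyses, like that of Mishra et al. (2023), use a fixed hysteresis constant.

The closest work in learning theory concerns whether a posterior mode stabilizes. Poland and Hutter (2005) prove stabilization for countable classes of product measures on a finite alphabet whose nonzero symbol probabilities are uniformly bounded below. Leike and Hutter (2014) show that it can fail for general countable classes. Both consider passively observed data. In our setting, the agent selects its observations, and each candidate location is a composite hypothesis. Theorem 3 uses both features.

Two of our tools have classical origins. The volume estimate in Lemma 4 combines Bézout's theorem with the area formula, as is standard in quantitative semialgebraic geometry (Yomdin and Comte, 2004). Step 2 of Lemma 6 is a crude estimate of the kind known for exponential polynomials (Tijdeman, 1971; Coman and Poletsky, 2003). We prove the versions we need.

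## Appendix B. Convergence analysis for general models

We use Lemma 2 of Mishra et al. (2023), whose proof applies to any search strategy. It states that, under Assumption 2, $q_n(x)\to\mathbf 1\{x\in X^*(\theta)\}$ almost surely on the event that $x$ is visited infinitely often. Our first lemma shows that an agent that fails must reset constantly.

**Lemma 1.** *Almost surely, either $x_n$ is the source for all large $n$, or there is a reset in $(n,n+D]$ for all large $n$.*

**Proof** We always have $q_n(\hat x_n)\ge(1-\delta_1)/d$. If $(n,n+D]$ contains no reset, then $x_{n+D}=\hat x_{n+D}$. If this happens infinitely often, some $x$ is visited infinitely often while its probability is at least $(1-\delta_1)/d$. Hence $x$ is the source and $q_n(x)\to1$. All other probabilities vanish, so eventually $\hat x_n=x$, and then eventually $x_n=x$. ∎

Both counterexamples use the following *trap graph*. Let $U$ be a set of $m\ge2$ sites. Form a clique on $U\cup\{o\}$, attach a leaf $\bar u$ to each $u\in U$, and join $x_0$ to $o$ by a path of length $n_0\ge1$.

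A state is a pair $(u,\lambda)$ with $u\in U$ and $\lambda\in[0,2]^U$. The Poisson rate is $3$ at $\bar u$, is $\lambda_v$ at $v\in U$, and is $1$ elsewhere. We take $S^*=[3,\infty)$, so the source is $\bar u$. Every destination is a leaf, and the agent reaches $o$ at time $n_0$ having learned nothing.

**Lemma 2.** *Let $n\ge n_0$, $x_n\in U\cup\{o\}$, and $v\in U\setminus\{x_n\}$. If $q_n(\bar u)<(1-\delta_n)/m$ for all $u\ne v$, then $x_{n+1}=v$.*

**Proof** The leaf $\bar v$ is the unique maximizer of $q_n$. The previous destination had probability at least $1/m$ when chosen, so a reset occurs if it differs from $\bar v$. In all cases $\hat x_n=\bar v$, and the only shortest path to $\bar v$ begins with $v$. ∎

**Proof of Theorem 1** Suppose $\sum_n\delta_n=\infty$. At a reset $k$, put $q=q_k(\hat x_k)$ and $\alpha=1-\delta_{k+D}$. Apply the maximal inequality to the nonnegative martingale $1-q_n(\hat x_k)$, $n\ge k$. This gives
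$$\mathbf P_k(\text{no reset in }(k,k+D])\ge1-\frac{1-q}{1-\alpha q}\ge\frac{\delta_{k+D}}d.$$
Under the second alternative of Lemma 1, these bounds have infinite sum over the resets, by monotonicity. Lévy's conditional Borel–Cantelli lemma, applied to each residue class of $k$ modulo $D$, then gives infinitely many such intervals without a reset. Thus that alternative has probability zero.

Now suppose $\sum_n\delta_n<\infty$. The numbers $w_i=2^{-i}+50\cdot2^i\delta_{2^i}$ are summable. Choose $i_0$ with $\sum_{i\ge i_0}w_i\le1$. Let $\mu$ have mass $1$ at $0$ and mass $w_i$ at $2^{-i}$ for each $i\ge i_0$.

Take $U=\{u,v\}$ and $n_0=2^{i_0}$. Up to normalization, the prior gives weight $\mu(\{z\})$ to the state $(u,(z,0))$ and weight $e^{-z/2}\mu(\{z\})$ to $(v,(0,z))$. With probability at least $1/2$, we have $z=0$, and all counts in $U$ are zero.

Let $G(t)=\int e^{-tz/2}\,d\mu(z)$. After $t$ zero counts along $u,v,u,v,\dots$, the leaf of the next site in this sequence has weight $G(t)$, and the other leaf has weight $G(t+1)$. If $n=n_0+t\in[2^i,2^{i+1})$, then
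$$\frac{G(t)-G(t+1)}{G(t)+G(t+1)}\ge\frac{w_i2^{-i}}{16e}>\delta_n.$$
So the other leaf has probability below $(1-\delta_n)/2$. By Lemma 2, the agent alternates between $u$ and $v$ forever. ∎

## Appendix C. Convergence analysis for positive rates

Fix a positive Poisson instance and write $\lambda_x=R(x;\theta)$. Let $N_x(t)$ be the number of measurements at $x$ up to time $t$, and let
$$J_x(t)=\sum_{i=1}^t\mathbf 1\{x_i=x\}(y_i-\lambda_x).$$
We write $|\cdot|$ for the Euclidean norm. The next lemma contains all the probabilistic input to Theorem 2.

**Lemma 3.** *Fix $\beta>0$. Almost surely, the following hold for all large $n$.*

*(a) We have $y_t\le\log n$ for all $t\le n$.*

*(b) For each $t\le n$, the posterior at time $t$ gives mass at most $\exp(-n^{1/5})$ to the states $\theta'$ such that $|\log(R(x;\theta')/\lambda_x)|>n^{-1/9}$ for some $x$ with $N_x(t)\ge\sqrt n$.*

*(c) Let $V\ge n^\beta$ be an integer, and suppose each location in a nonempty set $A$ is visited at least $V$ times during $(t_1,t_2]\subset(0,n]$. For every $a\in\mathbb R^A$, there are $t'<t''$ in $[t_1,t_2]$ with*
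$$\sum_{x\in A}a_x\big(J_x(t'')-J_x(t')\big)\ge|a|V^{1/3}.$$

**Proof** Part (a) follows from the Poisson tail bound and the Borel–Cantelli lemma, conditionally on $\theta$.

For (b), generate an infinite sequence of counts at each location in advance, and let $\bar y_{x,N}$ be the mean of the first $N$. Let $E_n$ be the event that $|\sqrt{\bar y_{x,N}}-\sqrt{\lambda_x}|>n^{-1/8}$ for some $x$ and some $N\in[\sqrt n,n]$. The Poisson rate function satisfies $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$. Hence Chernoff's bound gives $\mathbf P(E_n)\le2dn\exp(-n^{1/4})$.

By Markov's inequality and Borel–Cantelli, almost surely for large $n$, the event $E_n$ fails and $\mathbf P_t(E_n)\le\exp(-n^{1/5})$ for all $t\le n$. Outside a set of that posterior mass, $|\sqrt{R(x;\theta')}-\sqrt{\lambda_x}|\le2n^{-1/8}$ whenever $N_x(t)\ge\sqrt n$. Since $\lambda_x>0$, part (b) follows.

For (c), condition on $\theta$ and fix $t_1$, $V$, $A$, and a unit vector $a$, extended by zero outside $A$. Some $x\in A$ has $a_x^2\ge1/d$. We may pretend that $x$ is sampled at all times after $n$.

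Put $w=V^{4/5}$. Divide the time after $t_1$ into blocks, each ending as soon as the sum of $\lambda_{x_t}a_{x_t}^2$ over the block reaches $w$. For large $n$, this sum is at most $2w$. Given the past, the increment $Z$ of $a\cdot J$ over a block has mean zero and variance at least $w$. Since $e^z-1-z\le z^2$ for $|z|\le1$, the exponential martingale gives $\mathbf Ee^{\pm Z/\sqrt w}\le e^2$. The Hölder and Paley–Zygmund inequalities now yield $\mathbf P(Z\ge c\sqrt w)\ge c$ for an absolute $c>0$.

If $t_2$ is as in the statement, at least $c'V^{1/5}$ blocks end by $t_2$, where $c'>0$ depends on $\theta$ and $d$. The probability that none of the first $c'V^{1/5}$ blocks has $Z\ge cV^{2/5}$ is smaller than any power of $1/n$. Take a union bound over $t_1$, $V\le n$, $A$, and an $n^{-2}$-net of unit vectors. By (a), passing from the net to all unit vectors costs $o(1)$. ∎

The next lemma is deterministic. It finds a long stretch of any path that stays near a subspace along which a given polynomial barely varies.

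Let $B(s,\rho)$ be the closed cube with center $s$ and half-side $\rho$. For a vector-valued function, let $\|P\|_B=\max_i\sup_B|P_i|$. For polynomials of degree at most $\ell$, A. A. Markov's inequality states that
$$\|\partial_jP\|_{B(s,\rho)}\le(\ell^2/\rho)\|P\|_{B(s,\rho)}.\tag{1}$$

**Lemma 4.** *For all $p,p'$, there is an integer $M$ such that the following holds for all large integers $\ell$. Let $P:\mathbb R^p\to\mathbb R^{p'}$ be a nonzero polynomial map of degree at most $\ell$. Let $I$ be an interval of $\ell^M$ integers, and let $(s_t)_{t\in I}$ satisfy $|s_{t+1}-s_t|\le\ell$. Then there are an integer $W\in[\ell,\ell^{M/100}]$, an interval $I'\subset I$ of $W^9$ integers, a point $s^*\in\{s_t:t\in I'\}$, and a linear subspace $T$ such that:*

*(i) $\operatorname{dist}(s_t-s^*,T)\le W$ for all $t\in I'$;*

*(ii) $\|\partial_\Delta P\|_B\le W^{-100}|\Delta|\,\|P\|_B$ for all $\Delta\in T$, where $B=B(s^*,W^{20})$.*

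**Proof** Constants $C$ depend only on $p,p'$. Put $H(s)=\|P\|_{B(s,1)}>0$. By (1) and Taylor's formula,
$$H(s+v)\le H(s)\sum_{j=0}^\ell\frac{(p\ell^2|v|)^j}{j!}.$$
Thus $\log H$ is $p\ell^2$-Lipschitz, and it changes by at most $\ell\log(1+p\ell^2|v|)$ under a shift by $v$.

A *label* is a triple $\omega=(i,v,w)$ with $i\le p'$, $v\in\mathbb R^p$, and $w\in B(0,1)$. Its *reach* is $\max_j|v_j|$. Define
$$g_\omega(s)=\frac{\nabla P_i(s+v+w)}{H(s+v)}.$$
By (1), this vector has norm at most $C\ell^2$ and is $C\ell^4$-Lipschitz in $s$, $v$, and $w$.

*Step 1: choosing the subspace.* Let $C_0\ge p$ be an integer to be fixed below. Put $E=101C_0$, $M=E^{p+1}$, and $\rho_k=\ell^{E^k}$. Say that $s$ has property $\Pi_k$ if there are $k$ labels of reach at most $\rho_k$ whose vectors $g_\omega(s)$ span a parallelepiped of $k$-volume at least $1/\rho_k$.

Every point has $\Pi_0$, and none has $\Pi_{p+1}$. So there is $k\le p$ such that every $s_t$ has $\Pi_k$, but some $s^*=s_{t^*}$ lacks $\Pi_{k+1}$. Let $F$ be the span of $k$ vectors witnessing $\Pi_k$ at $s^*$. Put
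$$T=F^\perp,\qquad\rho=\rho_k,\qquad W=\rho^{C_0},\qquad\epsilon=\rho^{1-E}\le W^{-100}.$$
Let $I'\subset I$ be any interval of $W^9$ integers containing $t^*$.

Since $\Pi_{k+1}$ fails, the projection of $g_\omega(s^*)$ on $T$ has norm at most $\epsilon$ for every label of reach at most $\rho^E$. That is,
$$\|\partial_\Delta P\|_{B(s,1)}\le\epsilon|\Delta|H(s)\qquad\text{for }\Delta\in T,\ s\in B(s^*,\rho^E).\tag{2}$$
Covering $B$ by cubes $B(s,1)\subset B$ proves (ii). If $k=0$, then (i) is trivial, so assume $k\ge1$.

*Step 2: projecting the path.* By (2), $\log H$ is $\epsilon$-Lipschitz along $T$ in $B(s^*,\rho^E)$. By (1) and (2), each $g_\omega$ of reach at most $\rho$ is therefore $C\ell^2\epsilon$-Lipschitz along $T$ in $B(s^*,\rho^E-\rho)$. Its component in $T$ has norm at most $\epsilon$ there.

For $t\in I'$, let $z_t$ be the orthogonal projection of $s_t$ on $s^*+F$. Since $|s_t-s^*|\le W^{10}$, these labels satisfy $|g_\omega(z_t)-g_\omega(s_t)|\le W^{-80}$. Hence, for the labels witnessing $\Pi_k$ at $s_t$, the $F$-components of the vectors $g_\omega(z_t)$ have determinant at least $1/(2\rho)$ in absolute value.

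Put $\eta=\rho^{-2p-6}$. Round the coordinates of $v$ and $w$ in each label toward zero to multiples of $\eta$. For the rounded labels, the absolute determinant is at least $1/(4\rho)$ throughout the ball of radius $\eta$ about $z_t$ in $s^*+F$.

*Step 3: bounding a volume.* Let $Z$ be the set of $z\in s^*+F$ with $|z-s^*|\le2W^{10}$ at which this last bound holds for some $k$-tuple of rounded labels of reach at most $\rho$. There are at most $\rho^C$ tuples.

Fix a tuple $(i_j,v_j,w_j)_{j\le k}$, and split its part of $Z$ according to the integers $a_j=\lfloor\log H(z+v_j)\rfloor$. For large $\ell$, there are at most $\ell^{2k}$ pieces. On each piece, the polynomial map
$$z\mapsto\big(e^{-a_j}P_{i_j}(z+v_j+w_j)\big)_{j\le k}$$
takes values in $[-e,e]^k$ and has absolute Jacobian at least $1/(4\rho)$. By Bézout's theorem, each value has at most $\ell^k$ nonsingular preimages. The area formula bounds the volume of the piece by $4\rho(2e\ell)^k$.

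Thus $Z$ has $k$-volume at most $\rho^C$. By Step 2, at most $\rho^{C_1}$ of the points $z_t$ can be pairwise at distance at least $1$, where $C_1$ depends only on $p,p'$. The sequence $(z_t)$ passes through $s^*$ and has steps of length at most $\ell$. It follows that $|z_t-s^*|\le4\ell\rho^{C_1}$ on $I'$. Choosing $C_0\ge C_1+2$ proves (i). ∎

We can now prove convergence.

**Proof of Theorem 2** Choose $M$ that works in Lemma 4 for all $p\le2d$ and $p'\le2d^2$. Put $\beta=1/(60M^{d^2})$ and $\gamma(d)=\beta/2$.

Fix an outcome satisfying Lemma 3 and the second alternative of Lemma 1. Take a large $n$ with $\delta_n\ge\exp(-n^{\gamma(d)})$. We derive a contradiction. Constants $C$ may now depend on $d$ and $\theta$.

*Step 1: a homogeneous time interval.* At most $d\lceil\sqrt n\rceil$ steps visit a location with fewer than $\sqrt n$ earlier measurements. With $b=\lfloor n^{2\beta}\rfloor$, we can therefore find an interval in $[n/2,n]$ of length $b^{M^{d^2}}\le n^{1/30}$ containing no such step.

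Suppose the current interval has length $b^{M^j}$, and some subinterval of length $b^{M^{j-1}}$ misses a pair $(x_t,\hat x_t)$ occurring in it. Then pass to that subinterval. This can happen at most $d^2-1$ times.

We obtain an interval $I$ of length $\ell^M\le n^{1/30}$, with $\ell\ge n^\beta$, in which every pair that occurs does so in every $\ell$ consecutive steps. Note that $\delta_n\ge e^{-\sqrt\ell}$. Let $A$ and $\mathcal D$ be the sets of locations and destinations occurring in $I$, and let $t_0=\min I-1$. Every $x\in A$ has $N_x(t_0)\ge\sqrt n$. Put
$$s_t=\big(N_x(t)-N_x(t_0),\,J_x(t)-J_x(t_0)\big)_{x\in A}.$$
By Lemma 3(a), its steps have length at most $2\log n\le\ell$.

*Step 2: approximating the posterior.* Let $\zeta_x(\theta')=\log(R(x;\theta')/\lambda_x)$. Let $\pi$ be the posterior at time $t_0$, restricted to the states with $|\zeta_x|\le n^{-1/9}$ for all $x\in A$. For $s=(N_x,J_x)_{x\in A}$ and $z\in\mathcal D$, define
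$$\mathcal E_s=\exp\sum_{x\in A}\Big(J_x\zeta_x-N_x\lambda_x(e^{\zeta_x}-1-\zeta_x)\Big),$$
$$G(s)=\int\mathcal E_s\,d\pi,\qquad Q_z(s)=\frac1{G(s)}\int\mathbf 1\{z\in X^*(\theta')\}\,\mathcal E_s\,d\pi.$$
The quantity $\mathcal E_{s_t}$ is the likelihood ratio of $\theta'$ to $\theta$ for the measurements in $(t_0,t]$. Hence Lemma 3(b) gives $|q_t(z)-Q_z(s_t)|\le e^{-\ell}$ for $t\in I$.

On the complex polydisc of radius $n^{1/10}$, we have $\mathcal E_s=1+o(1)$ uniformly. So $Q_z$ is holomorphic and bounded by $2$ there. Let $\mathbf e_x$ be the unit vector in coordinate $J_x$. The identity $\partial_{N_x}\mathcal E_s=-\lambda_x(\mathcal E_{s+\mathbf e_x}-\mathcal E_s-\partial_{J_x}\mathcal E_s)$ gives
$$\partial_{N_x}Q_z(s)=-\lambda_x\Big[\big(1+\kappa_x(s)\big)\big(Q_z(s+\mathbf e_x)-Q_z(s)\big)-\partial_{J_x}Q_z(s)\Big],\tag{3}$$
where $\kappa_x(s)=G(s+\mathbf e_x)/G(s)-1$. The function $\kappa_x$ and its first derivatives are $O(n^{-1/9})$ on $B(0,n^{1/20})$.

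Let $F$ be the vector of all the functions $\partial_{J_x}Q_z$ and $Q_z-Q_{z'}$, for $x\in A$ and $z,z'\in\mathcal D$. Let $P$ be its Taylor polynomial of degree $\ell$ at $0$. By Cauchy's estimates, the components of $F-P$ and their first derivatives are at most $e^{-\ell}$ on $B(0,n^{1/20})$. This cube contains every point used below.

By (3), $|\nabla Q_z(s)|\le C\|F\|_{B(s,1)}$. Consecutive resets $k<k'$ in $I$ are at most $D$ steps apart, and between them the probability of $\hat x_k$ falls by at least $\delta_n/d$. Hence $P$ has norm at least $e^{-2\sqrt\ell}$ on any cube containing $B(s_k,1)$ and $B(s_{k'},1)$. In particular, $P\ne0$.

Apply Lemma 4 and put $\mu=\|P\|_B$. Then $\mu\ge e^{-2\sqrt\ell}$, and so
$$e^{-\ell}\le W^{-100}\mu.$$
Also, $n^{-1/9}\le W^{-100}$.

*Step 3: $F$ is nearly constant on $B$.* Put $\mu_J=\max_x\|\partial_{J_x}P\|_B$ and $\mu_N=\max_x\|\partial_{N_x}P\|_B$. By (1) and Taylor's formula, $\|F\|_{B(s^*,W^{20}+1)}\le3\mu$, and
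$$|P_i(s+\mathbf e_x)-P_i(s)-\partial_{J_x}P_i(s)|\le W^{-18}\mu_J\qquad\text{for }s\in B.$$
Differentiating (3) in a $J$-coordinate, or subtracting two copies of (3), gives an equation for each component of $F$. The terms involving $\kappa_x$ are $O(W^{-100}\mu)$. Therefore
$$\mu_N\le C\big(W^{-18}\mu_J+W^{-100}\mu\big).\tag{4}$$

Any $W^7$ consecutive steps in $I'$ visit each $x\in A$ at least $W^6$ times. By Lemmas 3(c) and 4(i), for each $a\in\mathbb R^A$ there are $t'<t''$ in $I'$ such that $\Delta=s_{t''}-s_{t'}=(\Delta_N,\Delta_J)$ satisfies
$$a\cdot\Delta_J\ge|a|W^2,\quad|\Delta_N|\le t''-t'\le W^7,\quad|\Delta|\le W^8,\quad\operatorname{dist}(\Delta,T)\le2W.\tag{5}$$

For $s\in B$, let $a'$ and $a$ be the $N$-part and $J$-part of $\nabla P_i(s)$. Applying (5) to this $a$ and using Lemma 4(ii), we get
$$|a|W^2-|a'|W^7\le\nabla P_i(s)\cdot\Delta\le W^{-92}\mu+2W(|a|+|a'|).$$
Thus $\mu_J\le C(W^5\mu_N+W^{-94}\mu)$. Combined with (4), this gives $\mu_J,\mu_N\le CW^{-94}\mu$. Consequently, each component of $F$ varies by at most $W^{-70}\mu$ on $B$.

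*Step 4: the contradiction.* Every $z\in\mathcal D$ is chosen at some reset in $I'$, and it maximizes $q_t$ at that time. So each difference $Q_z-Q_{z'}$ is at least $-2e^{-\ell}$ at one point of $B$ and at most $2e^{-\ell}$ at another. By Step 3,
$$\|Q_z-Q_{z'}\|_B\le2W^{-70}\mu\qquad\text{for all }z,z'\in\mathcal D.\tag{6}$$

The norm $\mu$ must therefore come from a derivative component. That is, for some $z\in\mathcal D$, the vector $a=\nabla_JQ_z(s^*)$ has $|a|\ge\mu/2$. By (3) and Step 3, $|\nabla_NQ_z|\le CW^{-70}\mu$ on $B(s^*,W^{10})$. Applying (5) to this $a$ yields
$$Q_z(s_{t''})-Q_z(s_{t'})\ge\tfrac12W^2\mu-CW^{-62}\mu.$$

On the other hand, between consecutive resets the probability of the current destination falls. By (6), $Q_z$ rises by at most $5W^{-70}\mu$ over each such period, and there are at most $W^7$ of them in $[t',t'']$. The remaining steps number at most $2D$, and each changes $Q_z$ by at most $C\ell\mu$. The total rise is thus at most $CW\mu$, a contradiction for large $n$. ∎

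## Appendix D. A trap with positive rates

We first define a program for moving within $U$. We then construct a prior under which the agent follows it. In this appendix, $t=n-n_0$ counts the measurements in $U$.

### D.1 The program

Fix an integer $r\ge2$. The sites of $U$ form disjoint ordered pairs, arranged in levels $0,\dots,r$. Level $0$ has one pair, the root. For each site $u$ of level $i<r$, there are two pairs $p(u,+)$ and $p(u,-)$ of level $i+1$.

A *round* visits the two sites of a pair in order. Let $N_p$ count the completed rounds at pair $p$, and let $c$ count all completed rounds at level $r$. Let $J_u$ be the sum of $y-1$ over the counts $y$ observed at $u$. Define
$$j_u=J_u-N_{p(u,+)}+N_{p(u,-)}$$
for sites below level $r$, and $j_u=J_u$ at level $r$.

Rounds are selected as follows.

- If some site $u$ below level $r$ has $|j_u|\ge2(c+1)$, take such a site of the highest level, breaking ties by a fixed order. Visit $p(u,\operatorname{sign}j_u)$.
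- Otherwise, visit the root.

The *configuration* consists of $c$, all the $j_u$, and the identity of the half-visited pair, if there is one. It determines the next site $v_{t+1}$, which always differs from the current site. Its *size* is $\max(c,\max_u|j_u|)$. The next lemma shows that the size grows slowly.

**Lemma 5.** *Run the program with independent Poisson(1) counts. Almost surely, the size at time $t$ is $O(t^{4/r})$, and $\max_u|J_u|=O(t^{1/2+1/r})$.*

**Proof** The second claim follows from the law of the iterated logarithm.

Let $Y_t$ be the maximum of $1$ and the first $t$ counts. Then $Y_t=O(\log t)$ almost surely, and $\mathbf EY_t^2=O(\log^2t)$. A round below level $r$ starts only when both of its sites satisfy $|j_u|<2(c+1)$. Also, rounds at $p(u,\pm)$ move $j_u$ toward zero. Hence $|j_u|\le2(c+1)+Y_t$ below level $r$. At level $r$, we have $|j_u|\le(c+1)Y_t$. It therefore suffices to show that $c=O(t^{3/r})$.

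Consider the potential
$$\Psi=c+\sum_{u:\ \operatorname{level}(u)<r}(c+1)^{\operatorname{level}(u)-r}j_u^2.$$
A visit to $u$ increases $j_u^2$ by $1$ in conditional expectation. A round at $p(u,\pm)$ decreases $j_u^2$ by $2|j_u|-1\ge2(c+1)$. The conditional expected change of $\Psi$ in one round is thus bounded as follows.

- At the root, it is $2(c+1)^{-r}$.
- At level $0<i<r$, it is at most $2(c+1)^{i-r}-2(c+1)(c+1)^{i-1-r}=0$.
- At level $r$, it is at most $1-2<0$, since increasing $c$ decreases all the weights.

Consider $T$ rounds and put $b=\lceil T^{1/r}\rceil$. When $c$ first reaches $b$, or after $T$ rounds if that is earlier, we have $\Psi\le b+m(2b+2+Y_{2T})^2$. The remaining rounds add at most $2Tb^{-r}\le2$ in expectation. So $\mathbf Ec=O(T^{2/r})$ after $T$ rounds. Markov's inequality and Borel–Cantelli along powers of two, together with the monotonicity of $c$, complete the proof. ∎

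### D.2 Interpolation for one pair

Put $\varphi(\lambda)=\lambda-1-\log\lambda$. The likelihood ratio of rate $\lambda$ to rate $1$, for a count $y$, is $\lambda^{y-1}e^{-\varphi(\lambda)}$.

For $0<s\le1/100$ and $2\le x\le2+s$, define
$$\lambda_\pm(x,s)=x/2\pm\sqrt{x^2/4-e^{x-2-s}}.$$
The expression under the root lies in $[s/2,2s]$. Thus $\lambda_\pm\in[1/2,2]$, their partial derivatives are $O(s^{-1/2})$, and
$$\varphi(\lambda_+)+\varphi(\lambda_-)=s.$$
The next lemma shows that the functions arising from one pair are quantitatively linearly independent.

**Lemma 6.** *Let the integer $K$ exceed a sufficiently large absolute constant, and let $0<h\le s\le1/100$. Consider the following functions of $x\in[2,2+h]$:*
$$\lambda_+^j\lambda_-^{j'}\big(\lambda_+e^{-\lambda_+}\big)^\iota,\qquad j,j'\in\mathbb Z\cap[-K,K],\quad\iota\in\{0,1\}.$$
*For each of them, there is a finitely supported signed measure of total variation at most $h^{-K^{61}}$ that integrates it to $1$ and all the others to $0$.*

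**Proof** Put $\ell=2K+1$. Let $\|\cdot\|$ denote the sum of the absolute values of a polynomial's coefficients. Constants $C$ are absolute. Consider
$$F(\lambda,\lambda')=F_0(\lambda,\lambda')+e^{-\lambda}F_1(\lambda,\lambda'),$$
where $F_0,F_1$ are polynomials of degree at most $\ell$ in each variable and $\|F_0\|+\|F_1\|=1$. We will show that
$$\sup_{x\in[2,2+h]}|F(\lambda_+,\lambda_-)|\ge h^{\ell^{60}}.\tag{7}$$

This suffices. Multiplying by $(\lambda_+\lambda_-)^K\le1$ turns any linear combination of the listed functions into a multiple of such an $F$, with the same coefficients. So each coefficient is a linear functional of norm at most $h^{-K^{61}}$ for the supremum norm. The dual unit ball of a finite-dimensional space of continuous functions on a compact interval is the convex hull of the signed point evaluations. This gives the required measures.

*Step 1: preliminaries.* For an entire function $H$ of two variables, put $H^\natural(x)=H(\lambda,\lambda')H(\lambda',\lambda)$, where $\lambda,\lambda'$ are the roots of $z^2-xz+e^{x-2-s}$. By symmetry, $H^\natural$ is entire. Put $R_0=21\log\ell$. For $|x|\le5R_0$, both roots have modulus at most $\ell^{53}$.

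Let $g$ be entire, and let $S$ be a segment of length $h'\le1$ in the disc $|x|\le R_0$. Lagrange interpolation at $k$ equally spaced points of $S$, with Hermite's remainder formula, gives
$$\sup_{|x|\le R_0}|g|\le(CR_0/h')^k\sup_S|g|+2^{1-k}\sup_{|x|\le5R_0}|g|.\tag{8}$$

We also use the inequality $\|H_1H_2\|\ge e^{-C\ell}\|H_1\|\|H_2\|$ for polynomials in two variables of degree at most $2\ell$ in each (Mahler, 1962).

*Step 2: polynomials.* Let $H$ be a polynomial of degree at most $2\ell$ in each variable. We claim that every unit segment $S$ in $|x|\le R_0$ satisfies
$$\sup_S|H^\natural|\ge e^{-\ell^4}\|H\|^2.\tag{9}$$

The symmetric polynomial $H(\lambda,\lambda')H(\lambda',\lambda)$ has norm at least $e^{-C\ell}\|H\|^2$. Expressing it in terms of $\lambda+\lambda'$ and $\lambda\lambda'$ gives
$$H^\natural(x)=\sum_{b=0}^{4\ell}f_b(x)e^{bx},$$
where the polynomials $f_b$ have degree at most $4\ell$, and some coefficient has modulus at least $e^{-C\ell}\|H\|^2$.

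The operator $\prod_{b'\ne b}(\partial-b')^{4\ell+1}$ maps $H^\natural$ to $e^{bx}\prod_{b'\ne b}(\partial+b-b')^{4\ell+1}f_b$. On polynomials of degree at most $4\ell$, with the norm $\max_i|f^{(i)}(0)|$, each $\partial+b-b'$ has an inverse of norm at most $4\ell+1$. By Cauchy's estimates, every coefficient is therefore at most $e^{C\ell^2\log\ell}\sup_{|x|\le1}|H^\natural|$.

Since $|H^\natural|\le e^{C\ell\log\ell}\|H\|^2$ on $|x|\le5R_0$, inequality (8) with $k=\ell^3$ proves (9).

*Step 3: the exponential term.* We claim that $\sup_{|x|\le R_0}|F^\natural|\ge e^{-\ell^5}$.

First suppose one of $\|F_0\|,\|F_1\|$ is at most $e^{-\ell^5}$. On $[0,1]$, the function $F^\natural$ is then within $e^{C\ell-\ell^5}$ of $e^{-x}F_1^\natural$ or $F_0^\natural$, respectively. The claim follows from (9).

Otherwise, $H(\lambda,\lambda')=F_1(\lambda,\lambda')F_0(\lambda',\lambda)$ has norm at least $e^{-3\ell^5}$. By (9), $|H^\natural|\ge e^{-7\ell^5}$ at some point $x$ of the segment $20\log\ell+i\pi+[0,1]$. At this point, $|H(\lambda,\lambda')|\ge e^{-8\ell^5}$ for both orderings of the roots.

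The product of the roots is a negative real number of order $\ell^{20}$, and their sum is $O(\log\ell)$. We can thus order them so that $\operatorname{Re}\lambda\le-\ell^9$ and $\operatorname{Re}\lambda'\ge\ell^9$. Then
$$F^\natural(x)=e^{-\lambda}H(\lambda,\lambda')+O(e^{C\ell\log\ell}),$$
which has modulus at least $1$. This proves the claim.

Finally, $|F^\natural|\le e^{\ell^{54}}$ on $|x|\le5R_0$. By (8) with $k=\ell^{55}$,
$$\sup_{[2,2+h]}|F^\natural|\ge\tfrac12e^{-\ell^5}\big(h/(CR_0)\big)^{\ell^{55}}.$$
Since $|F(\lambda_-,\lambda_+)|\le4^\ell$ on this interval, (7) follows. ∎

### D.3 Encoding the program in the prior

For a history of the program, let
$$\mathcal L_t(\lambda)=\prod_{u\in U}\lambda_u^{J_u}e^{-N_u\varphi(\lambda_u)},$$
where $N_u$ counts the visits to $u$. This is the likelihood ratio of $\lambda$ to the all-ones vector. The next lemma gives signed measures that read off the program's next move.

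**Lemma 7.** *Fix $r$. For all sufficiently small $\sigma>0$ and all sufficiently large $K$, there are a finite set $V\subset[1/2,2]^U$, a point $\lambda^*\in V$, and signed measures $(\mu_u)_{u\in U}$ on $V$ with the following properties.*

*(a) We have $\sum_u\mu_u=0$, and each $\mu_u$ has total variation at most $\sigma^{-K^{62}}$.*

*(b) Every $\lambda\in V$ and every pair $(u,u')$ satisfy $|\varphi(\lambda_u)+\varphi(\lambda_{u'})-\sigma|\le\sigma^2$.*

*(c) For every history of the program whose current configuration has size at most $K$,*
$$\int\mathcal L_t\,d\mu_u=\mathcal L_t(\lambda^*)\Big(\mathbf 1\{u=v_{t+1}\}-\frac1m\Big).$$

**Proof** Let $\lambda^*$ give the rates $\lambda_+(2,\sigma)$ and $\lambda_-(2,\sigma)$ to the first and second sites of each pair. Put $h=\sigma^{r+3}$. Take parameters $\xi\in[1,1+h]$ and $x_p\in[2,2+h]$, one for each pair $p$.

Proceeding by increasing level, give pair $p$ the rates $\lambda_\pm(x_p,s_p)$. Here $s_p=\sigma$ at the root, and
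$$s_{p(u,\pm)}=\sigma\pm\log(\lambda_u/\lambda_u^*)-\mathbf 1\{\operatorname{level}(u)=r-1\}\log\xi.$$
By induction, $|s_p-\sigma|\le\sigma^{r+2-i}$ at level $i$. Indeed, this bound implies $|\log(\lambda_u/\lambda_u^*)|\le C\sigma^{r+3/2-i}$ at level $i$, which gives the bound at level $i+1$. So the rates are well defined and satisfy (b).

Each completed round at $p$ contributes the factor $e^{-s_p}$ to $\mathcal L_t$. By the definitions of $s_p$ and $j_u$,
$$\frac{\mathcal L_t(\lambda)}{\mathcal L_t(\lambda^*)}=\chi\,\xi^c\prod_{u\in U}(\lambda_u/\lambda_u^*)^{j_u}.\tag{10}$$
Here $\chi=1$ between rounds, and $\chi=\lambda_ve^{-\lambda_v}/(\lambda_v^*e^{-\lambda_v^*})$ just after visiting the first site $v$ of a pair. The right side of (10) depends on the history only through its configuration.

Fix a configuration of size at most $K$. Lagrange interpolation gives a finitely supported signed measure in $\xi$, of total variation at most $(C/h)^K$, that extracts the coefficient of $\xi^c$ from polynomials of degree at most $K$.

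Now take the pairs by increasing level. The earlier parameters determine $s_p$. Given them, use Lemma 6 to choose a measure in $x_p$ that singles out this configuration's indices $(j,j',\iota)$ at $p$.

Integrate in the reverse order. The resulting finitely supported measure annihilates the function (10) of every other configuration of size at most $K$. After rescaling by a factor at most $C^{mK}$, it integrates the function of the chosen configuration to $1$. Its total variation is at most $C^{mK}h^{-mK^{61}}$.

Sum these measures over the at most $m(2K+1)^{m+1}$ configurations, with coefficients $\mathbf 1\{u\text{ is the next site}\}-1/m$. Let $\mu_u$ be the image of this sum in the space of rates, and let $V$ consist of $\lambda^*$ and all the supports. Properties (a) and (c) follow. ∎

It remains to combine these measures across time scales.

**Proof of Theorem 3** We may assume $\gamma<1$. Put $\beta=\gamma/2$ and fix $r>620/\beta$. Define
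$$\sigma_k=2^{-k},\qquad T_k=2^{k/(1-\beta)},\qquad K_k=\lceil T_k^{5/r}\rceil,\qquad w_k=2^{-k}\sigma_k^{K_k^{62}}.$$
Then $\sigma_kT_k=T_k^\beta$ and $T_k\le4T_{k-1}$. For large $k$, we also have $w_k\ge\exp(-T_k^{\beta/2})$.

Run the program with Poisson(1) counts. By Lemma 5, there is $C_1$ such that, with probability at least $1-\varepsilon/3$, the size is at most $C_1t^{4/r}$ and $\max_u|J_u|\le C_1t^{1/2+1/r}$ for all $t$. Call this event $\Omega_1$. Below, $k_0$ is sufficiently large in terms of $\gamma$, $r$, $C_1$, and $\varepsilon$.

*Step 1: the prior.* For $k\ge k_0$, let $V_k$ and $\mu_{k,u}$ be given by Lemma 7 with parameters $\sigma_k,K_k$. Put $\mu_u=\sum_{k\ge k_0}w_k\mu_{k,u}$.

The positive measure $\sum_{k\ge k_0}\sum_uw_k|\mu_{k,u}|$ has mass at most $m2^{1-k_0}$. Add an atom at the all-ones vector to obtain a measure $\pi$ of mass $1/m$. Give the states $(u,\,\cdot\,)$ the prior measure $\pi+\mu_u$.

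These measures are nonnegative and have total mass $1$. The prior is discrete, all rates lie in $[1/2,3]$, and $\lambda$ is the all-ones vector with probability at least $1-\varepsilon/3$. We condition on this value of $\lambda$ and use the same counts for the agent and the program. As long as the agent has followed the program, Bayes' rule gives
$$q_{n_0+t}(\bar u)=\frac1m+\frac1{Z_t}\int\mathcal L_t\,d\mu_u,\qquad Z_t=m\int\mathcal L_t\,d\pi.\tag{11}$$
Along the program, $Z_t$ is a nonnegative martingale with mean $1$. So $\Omega_2=\{\sup_tZ_t\le3/\varepsilon\}$ has probability at least $1-\varepsilon/3$. We work on $\Omega_1\cap\Omega_2$.

*Step 2: the likelihood at each scale.* For $\lambda\in V_i$, Lemma 7(b) implies $|\log\lambda_u|\le C\sqrt{\sigma_i}$. Therefore
$$\Big|\log\mathcal L_t(\lambda)+\frac{\sigma_it}2\Big|\le\sigma_i^2t+2\sigma_i+C\sqrt{\sigma_i}\,t^{1/2+1/r}\le\frac{\sigma_it}{10}+C(1+t^{2/r}),\tag{12}$$
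where the constants do not depend on $i$, $t$, or $k_0$.

*Step 3: the posterior selects the next site.* Fix $t\ge0$ and $u\ne v_{t+1}$. Let $k\ge k_0$ be the smallest index with $T_k\ge t$.

For all $i\ge k$, the configuration has size at most $K_i$. By Lemma 7(c), all these scales contribute negatively to $\int\mathcal L_t\,d\mu_u$. By (12), scale $k$ alone contributes at most
$$-\exp\big(-0.6\,\sigma_kt-2T_k^{\beta/2}\big).$$

The scales $i<k$ have $\sigma_i\ge2\sigma_k$. By (12) and Lemma 7(a), together they contribute at most
$$\exp\big(-0.8\,\sigma_kt+T_k^{\beta/2}\big).$$
They are present only if $t>T_{k-1}$, in which case $\sigma_kt\ge T_k^\beta/4$. Hence they cancel at most half the contribution of scale $k$. Since $\sigma_kt\le T_k^\beta$, equation (11) gives
$$q_{n_0+t}(\bar u)\le\frac1m-\exp(-T_k^\beta).$$

Finally, choose $n_0\ge T_{k_0}$ so large that $\delta_n<\exp(-(4n)^\beta)$ for all $n\ge n_0$. For $n=n_0+t$, we have $T_k\le4n$. Thus
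$$q_n(\bar u)<\frac1m-\delta_n\le\frac{1-\delta_n}m\qquad\text{for every }u\ne v_{t+1}.$$
By Lemma 2 and induction on $t$, the agent follows the program forever and never visits a leaf. This happens with probability at least $1-\varepsilon$. Since $\bar v_{t+1}$ is always the unique posterior mode, the same holds for the agent that resets at every step. ∎
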